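# The lifetime of a Cholesky preconditioner in Newton-PCG methods at a singular minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how long one Cholesky factorization can serve as the preconditioner of a Newton-PCG method when the Hessian is singular at the solution. The objective function is smooth and convex, and it grows like the $d$-th power of the distance along the null space, whose dimension is arbitrary. The starting point lies in a region that contains all but an arbitrarily small fraction of every sufficiently small sublevel set. In exact arithmetic, we prove that $l\ge2$ PCG subiterations per step retain the linear rate of Newton's method until the number of correct digits has been multiplied by $1+(l-1)/(d-2)$. This factor is best possible: for an explicit polynomial in sufficiently many variables, the method with exact Hessian-vector products stalls there. With $l=1$, the worst-case lifetime is of the order of the square root of the number of correct digits. Consequently, two subiterations per step and $O(\ln\ln(1/\mathrm{tol}))$ factorizations give accuracy $\mathrm{tol}$ at Newton's rate. In the cost model of Deng, Zhang and Zhong, with a Hessian costing a fixed multiple of $n$ gradients, the efficiency ratio over Newton's method is of order $n$. Their ratio for nonsingular problems is of order $\ln n$.

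**Keywords:** unconstrained optimization, singular Hessian, Newton's method, preconditioned conjugate gradient method, efficiency.

## 1 Introduction

This paper is concerned with the local solution of

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

by methods that factorize the Hessian only occasionally. Between two factorizations, the Newton equations are solved approximately by the preconditioned conjugate gradient (PCG) method, with the last Cholesky factorization (CF) as the preconditioner. Extending ref. [2], Deng, Zhang and Zhong [1] showed that their efficiency estimate for such a method exceeds that for Newton's method by a factor that grows at the rate $\ln n/\ln2$. They measure the age of a factorization by the *progress index*, which is the current number of correct digits divided by the number at the time of the factorization.

Two features of that result lead to our question.

(1) The Hessian is positive definite at the solution, so the preconditioned matrix stays close to the identity however old the factorization is.

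(2) For the same reason, conjugate gradients are not essential. The chord method, which just solves with the old factor, has the same guaranteed order with the same number of solves.

At a singular minimizer the preconditioned matrix degenerates, and its condition number grows exponentially with the number of Newton steps. *How long does a factorization last there, and does any gain in efficiency remain?*

Earlier work does not settle this. Near a regular singular root, Newton's method converges linearly from suitable regions [3–5]. The chord method converges only sublinearly [6], and the accelerated Shamanskii scheme of ref. [7] uses a new Jacobian after a fixed number of steps. Broyden's method converges linearly under the assumptions of ref. [8]. These require a one-dimensional null space and a first-order singularity, and the latter cannot occur at a minimizer. Ref. [9] treats inexact Newton methods for singular problems through conditions on the accuracy of the linear solves. The local superlinear theory of lazy Hessians [10] assumes strong convexity. The analysis of truncated CG in ref. [11] assumes the Polyak–Łojasiewicz inequality, which fails at an isolated singular minimizer. Under quartic growth, the adaptive gradient method of ref. [12] uses $O(\ln^2(1/\mathrm{tol}))$ gradients. We know of no earlier estimate of the lifetime of the preconditioner in the singular case.

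We consider convex functions with growth of order $d$ on the null space, and starting points in the regions of Definition 3.1 below. Let the factorization be made at distance about $\varepsilon$ from the solution, and let every later step use $l$ subiterations. The results are as follows.

(1) If $l\ge2$, the iterates follow Newton's method down to distance $O(\varepsilon^\nu)$, where

$$\nu=1+\frac{l-1}{d-2}. \tag{1.2}$$

The dimension of the null space does not enter. For example, under quartic growth it suffices to use three subiterations and to factorize at steps $0,1,3,7,15,\dots$.

(2) The index (1.2) cannot be increased. On an explicit example, reaching $\varepsilon^{\nu'}$ with any fixed $\nu'>\nu$ takes at least a positive power of $1/\varepsilon$ steps.

(3) If $l=1$, Newton's rate is kept for a number of steps of order $\sqrt{\ln(1/\varepsilon)}$, and this order cannot be increased.

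Thus the singularity enlarges the advantage over Newton's method, from order $\ln n$ to order $n$, and now the conjugate gradients are responsible for it.

The reason for (1) is that the iterates approach the solution along a ray, so the preconditioned spectrum consists of two narrow clusters. Estimating CG by a polynomial with zeros in the clusters is standard [13]. What needs proof is that the inexact steps do not push the iterates off the ray. The proof of (2) uses the monotonicity of restarted CG found by Akaike [14] and Forsythe [15].

Section 2 describes the algorithm model, and Section 3 analyzes one cycle. Section 4 gives a concrete algorithm. Section 5 proves sharpness, Section 6 compares efficiencies, and Section 7 concludes.

## 2 An algorithm model

We use the subiteration of ref. [1] with a fixed number of steps in place of its residual test. Arithmetic is exact, and $|\cdot|$ denotes the Euclidean norm and the induced matrix norm.

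**Algorithm PCG$(B,x,l)$**

Step 0. Set $s_0=0$, $r_0=\nabla f(x)$ and $i=0$.

Step 1. If $i=l$ or $r_i=0$, return $s_i$.

Step 2. Set $z_i=B^{-1}r_i$. Set $q_0=-z_0$ if $i=0$, and otherwise

$$q_i=-z_i+\frac{z_i^T\tilde q_{i-1}}{q_{i-1}^T\tilde q_{i-1}}\,q_{i-1}.$$

Let $\tilde q_i$ be either the exact product $\nabla^2f(x)q_i$ or the difference quotient

$$\tilde q_i=\frac{\nabla f(x+hq_i/|q_i|)-\nabla f(x)}{h}\,|q_i|. \tag{2.1}$$

Step 3. Set $\lambda_i=z_i^Tr_i/q_i^T\tilde q_i$, $s_{i+1}=s_i+\lambda_iq_i$ and $r_{i+1}=r_i+\lambda_i\tilde q_i$. Increase $i$ by one and go to Step 1. □

**The cycle with parameters $(p,l)$**

CF step. Factorize $B=\nabla^2f(x_0)$ and set $x_1=x_0-B^{-1}\nabla f(x_0)$.

PCG steps. For $k=1,\dots,p$, set $x_{k+1}=x_k+\mathrm{PCG}(B,x_k,l)$. □

We need the following standard facts [16]. Let $B$ and $H=\nabla^2f(x)$ be positive definite, and let the products be exact. Then the output is

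$$s=-\bigl(I-\varphi(B^{-1}H)\bigr)y,\qquad y=H^{-1}\nabla f(x), \tag{2.2}$$

where $\varphi$ minimizes the $H$-norm of $\varphi(B^{-1}H)y$ among polynomials of degree at most $l$ with $\varphi(0)=1$. The zeros of $\varphi$ are Ritz values. In particular, the $i$-th smallest zero lies between the $i$-th smallest eigenvalue and the largest eigenvalue of $B^{-1}H$. The method is invariant under linear changes of variables.

The next lemma reduces difference quotients to exact products.

**Lemma 2.1.** For each $l$ there is a number $\beta$ with the following property. Let $H$ and $B$ be positive definite, and let $L\ge2$ bound the norms of $H^{\pm1}$, $B^{\pm1}$ and $r_0$. If $|\tilde q_i-Hq_i|\le L^{-\beta}|q_i|$ for all $i$, then the algorithm is well defined and its output differs from (2.2) by at most $1/L$.

**Proof.** Take $\beta\ge2$. In both the exact and the perturbed recurrence, induction gives $q_i^Tr_i=-z_i^Tr_i$ and $q_i^Tr_{i+1}=0$. Hence

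$$|q_i|\ge\frac{|r_i|}{L},\qquad q_i^T\tilde q_i\ge\frac{|q_i|^2}{2L},\qquad |\lambda_iq_i|\le2L|r_i|,\qquad |r_{i+1}|\le5L^2|r_i|.$$

So there is $N=N(l)$ such that, once $|r_i|\le2L^{-N}$, the remaining subiterations change $s_i$ by at most $1/(3L)$.

Until the exact residual first falls below $L^{-N}$, all exact quantities and the reciprocals of all denominators are bounded by a power of $L$ depending only on $l$. A bounded number of matrix-vector products, inner products, sums and divisions then amplifies a sufficiently small perturbation by at most another such power. For large $\beta$, the two values of $r_i$ therefore differ by at most $L^{-N}$ up to that index, and the two values of $s_i$ by at most $1/(3L)$. Adding the three contributions proves the lemma. □

## 3 An analysis of one cycle

Place the minimizer at $x^*=0$, with $f(0)=0$. Write $x=(u,v)$, where $u$ lies in the null space of $\nabla^2f(0)$ and $v$ in its orthogonal complement. Then $A=f_{vv}(0)$ is positive definite.

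**Assumption 1.** Near $0$, the function $f$ is convex and of class $C^{d+1}$, where $d\ge4$ is even.

**Assumption 2.** The null space is nontrivial, and $f(u,0)=P(u)+O(|u|^{d+1})$, where $P$ is a homogeneous polynomial of degree $d$ with $P(u)>0$ for $u\ne0$.

These assumptions hold with $d=4$ for every smooth convex function with a singular Hessian at $0$ and $f(x)\ge c|x|^4$. They also hold for every convex analytic function with an isolated minimizer and a one-dimensional null space.

Put

$$\rho=\frac{d-2}{d-1},\qquad a=(d-2)\ln\frac1\rho .$$

We shall use the elementary bounds

$$\rho^{d-2}\le4/9,\qquad 1.64<\rho^{-d/2}\le9/4,\qquad \rho^{1-d}\le4. \tag{3.1}$$

As in the theory of Newton's method at singular points, the starting point is restricted.

**Definition 3.1.** Horn. Let $R\ge1$, and let $\Xi$ be a compact set of unit vectors at which $\nabla^2P$ is positive definite. The corresponding horn is

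$$\{(u,v):\ u\ne0,\ u/|u|\in\Xi,\ |v|\le R|u|^{d/2}\}.$$

**Lemma 3.1.** For $|v|\le R|u|^{d/2}$ and $u\to0$,

$$f_u=\nabla P(u)+O(|u|^d),\qquad f_v=Av+O(|u|^{d/2+1}),$$

$$f_{uu}=\nabla^2P(u)+O(|u|^{d-1}),\qquad f_{uv}=O(|u|^{d/2}),\qquad f_{vv}=A+O(|u|).$$

**Proof.** We use the argument of Glaeser's inequality. For a unit vector $\zeta$, the function $v\mapsto\zeta^Tf_{uu}(u,v)\zeta$ is nonnegative, has bounded second derivatives, and is $O(|u|^{d-2})$ at $v=0$. Evaluating it at distance $|u|^{d/2-1}$ in the direction opposite to its gradient gives $f_{uuv}(u,0)=O(|u|^{d/2-1})$. Since $f_{uv}(0)=0$ and $f_v(0)=0$, integration in $u$ gives

$$f_{uv}(u,0)=O(|u|^{d/2}),\qquad f_v(u,0)=O(|u|^{d/2+1}). \tag{3.2}$$

The five estimates now follow by Taylor expansion in $v$. □

**Remark.** Horns contain most of each small sublevel set. By (3.2), $s^{-d}f(su,s^{d/2}v)$ tends locally uniformly to $P(u)+v^TAv/2$ as $s\to0$; compare the normal form in ref. [17]. By convexity, the rescaled sublevel sets converge to a sublevel set of this limit. Horns are invariant under the scaling.

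The form $P$ is convex. If $\xi$ minimizes $P$ on the unit sphere, then $P(u)-P(\xi)|u|^d$ has a minimum at $\xi$, so $\nabla^2P(\xi)$ is positive definite. Thus $\det\nabla^2P$ is a nonzero polynomial, and $\nabla^2P$ is positive definite almost everywhere. By enlarging $\Xi$ and $R$, the fraction of the volume outside the horn can therefore be made arbitrarily small.

Now let a cycle start at a point $x_0$ of a fixed horn. After linear changes of $u$ and of $v$, which range over a compact set of invertible matrices, we may suppose that

$$u_0=\varepsilon\xi,\qquad |\xi|=1,\qquad \nabla^2P(\xi)=I,\qquad A=I.$$

Write an iterate as

$$u=\sigma(\xi+\delta),\quad \delta\perp\xi,\qquad v=\sigma^{d/2}w,$$

and put

$$t=(\sigma/\varepsilon)^{d-2},\qquad T=\mathrm{diag}(tI,I),\qquad D=\mathrm{diag}(\sigma^{d/2-1}I,I).$$

We scale the Newton equation by

$$\hat H=D^{-1}HD^{-1},\quad \hat B=D^{-1}BD^{-1},\quad \hat g=\sigma^{-d/2}D^{-1}\nabla f,\quad \hat s=(s_u/\sigma,\ s_v/\sigma^{d/2}).$$

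Let $\hat H_0$ be the scaled Hessian at $x_0$, and let $Q=\nabla^2P(\xi+\delta)$. Suppose that $0<\sigma\le\varepsilon$, that $\delta$ is small and that $w$ is bounded. Lemma 3.1 and Euler's identity $Q(\xi+\delta)=(d-1)\nabla P(\xi+\delta)$ give

$$\hat H=\mathrm{diag}(Q,I)+O(\varepsilon),\qquad \hat B^{-1}=T^{1/2}\hat H_0^{-1}T^{1/2},\qquad \hat H_0=I+O(\varepsilon), \tag{3.3}$$

$$y:=\hat H^{-1}\hat g=\Bigl(\frac{\xi+\delta}{d-1},\ w\Bigr)+O(\varepsilon). \tag{3.4}$$

If $\hat s=-y+e$, the next iterate therefore satisfies

$$u_+/\sigma=\rho(\xi+\delta)+e_u+O(\varepsilon),\qquad v_+/\sigma^{d/2}=e_v+O(\varepsilon). \tag{3.5}$$

For the CF step $e=0$, so

$$\sigma_1/\varepsilon=\rho+O(\varepsilon),\qquad \delta_1=O(\varepsilon),\qquad w_1=O(\varepsilon). \tag{3.6}$$

When difference quotients are used, we require

$$0<h\le|\nabla f(x_k)|^\gamma,\qquad \gamma=(d-1)\beta+1, \tag{3.7}$$

with $\beta$ from Lemma 2.1. The error in (2.1) is $O(h)|q_i|$, and $|\nabla f|\le|u|$ at the points considered. So Lemma 2.1 applies in the original variables with $L=|u|^{1-d}$. It shows that $\hat s$ changes by $O(\varepsilon)$. Hence (3.5) remains true with the vector $e$ that belongs to exact products.

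**Lemma 3.2.** Let $0<t\le1/2$ and $|w|\le1$, and put

$$\omega=\varepsilon+|\delta|,\qquad G=\varepsilon^{l-1}/t,\qquad \Theta=\omega+G(\varepsilon+|w|).$$

If $\varepsilon$ is small and $\Theta\le\varepsilon^{2/3}$, then a PCG step gives

$$\sigma_+/\sigma=\rho+O(\Theta),\qquad |w_+|=O(\Theta),\qquad |\delta_+|\le|\delta|+O(\varepsilon). \tag{3.8}$$

**Proof.** The matrix $M=\hat B^{-1}\hat H$ is self-adjoint in the $\hat H$-inner product, whose norm is uniformly equivalent to the Euclidean one. By (3.3) and the minimax principle, its eigenvalues agree with those of $\mathrm{diag}(tQ,I)$ up to factors $1+O(\varepsilon)$. They form the two clusters

$$t(1+O(\omega))\qquad\text{and}\qquad 1+O(\varepsilon). \tag{3.9}$$

The clusters are separated, and $M=\mathrm{diag}(tQ,I)+O(\varepsilon)$. So the spectral projector of the first cluster is $\Pi=\mathrm{diag}(I,0)+O(\varepsilon)$, and $|(I-\Pi)y|=O(\varepsilon+|w|)$.

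We have $e=\varphi(M)y$. Comparing $\varphi$ with $(1-\lambda/t)(1-\lambda)^{l-1}$ gives $|e|=O(\Theta)$. The first two assertions follow from (3.5).

The bound $|e|=O(\Theta)$ would allow $\delta$ to grow by a constant factor in each step. For the third assertion we therefore compute $e_u$ to first order. Write

$$\varphi(t\lambda)=\prod_i(1-c_i\lambda),\qquad 0<c_i\le1+O(\omega).$$

Taylor expansion at $\lambda=1$ yields

$$\Pi e=\varphi(t)\,\Pi y-\chi\,(M/t-I)\Pi y+O(\omega^2),\qquad \chi=\sum_ic_i\prod_{i'\ne i}(1-c_{i'}). \tag{3.10}$$

If all $c_i$ lie in $[0,1]$, then $\chi$ is the probability that exactly one of a family of independent events occurs. Thus $\chi$ is within $O(\omega)$ of $[0,1]$. Since $|\Pi y|$ is bounded away from zero, (3.10) also gives $\varphi(t)=O(\Theta)$.

Put $\hat r=\hat H\Pi y$. By (3.3) and (3.9),

$$|T^{1/2}\hat r|^2\le2\,\hat r^T\hat B^{-1}\hat r=2\,\langle\Pi y,M\Pi y\rangle_{\hat H}=O(t).$$

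Since $M\Pi y=T^{1/2}(I+O(\varepsilon))T^{1/2}\hat r$, it follows that

$$(M\Pi y)_u/t=\hat r_u+O(\varepsilon)=\nabla P(\xi+\delta)+O(\varepsilon)=\frac{\xi}{d-1}+\delta+O(\varepsilon).$$

Here we used $|\delta|^2\le\varepsilon$. Subtracting $(\Pi y)_u=(\xi+\delta)/(d-1)+O(\varepsilon)$, we get

$$\bigl((M/t-I)\Pi y\bigr)_u=\rho\delta+O(\varepsilon).$$

Now $e_u=(\Pi e)_u+O(\varepsilon)$ and $\omega\Theta\le\varepsilon$. By (3.10), the component of $e_u$ orthogonal to $\xi$ is $-\chi\rho\delta+O(\varepsilon)$. Hence (3.5) gives

$$(\sigma_+/\sigma)\,\delta_+=\rho(1-\chi)\delta+O(\varepsilon),$$

which proves the third assertion. □

**Theorem 3.3.** Suppose that Assumptions 1 and 2 hold. Fix $l$ and a horn, and use exact products or difference quotients satisfying (3.7). There is a constant $c_0$ such that the following holds for every $x_0$ in the horn with $\varepsilon=|u_0|$ sufficiently small. Put $b=\ln(1/\varepsilon)$, and let

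$$p\le\frac{(l-1)b}{a}-c_0\quad\text{if }l\ge2,\qquad\qquad p\le\sqrt{\frac b{2a}}\quad\text{if }l=1. \tag{3.11}$$

Then the cycle is well defined, and for $1\le k\le p+1$,

$$|u_k-\rho^ku_0|\le\varepsilon^{1/2}\rho^k|u_0|,\qquad |v_k|\le\varepsilon^{1/2}|u_k|^{d/2}. \tag{3.12}$$

In particular, for $l\ge2$ and the largest admissible $p$, we have $|x_{p+1}|=O(\varepsilon^\nu)$.

**Proof.** We work in the normalized variables, which changes $b$ by $O(1)$. Put $\Theta_0=\varepsilon$. We show by induction that $\Theta_k\le\varepsilon^{2/3}$ for $k\le p$.

If this holds before step $k$, then (3.6), (3.8) and $k=O(b)$ give

$$\sigma_k=\rho^k\varepsilon\bigl(1+O(b\varepsilon^{2/3})\bigr),\qquad |\delta_k|=O(b\varepsilon),\qquad |w_k|=O(\Theta_{k-1}). \tag{3.13}$$

So $t_k=(1+o(1))\exp(-ak)\le1/2$, and for a constant $C\ge1$,

$$\Theta_k\le Cb\varepsilon+C\varepsilon^{l-1}\exp(ak)\,\Theta_{k-1}.$$

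If $l\ge2$, choose $c_0$ so that the coefficient of $\Theta_{k-1}$ is at most $1/2$. Then $\Theta_k\le2Cb\varepsilon$. If $l=1$, then

$$\Theta_k\le b\varepsilon\,(2C)^k\exp\bigl(ak(k+1)/2\bigr)\le\varepsilon^{3/4-o(1)}.$$

This completes the induction. Thus (3.13) holds up to $k=p+1$, and it implies (3.12) in the original variables. The last assertion follows from $\rho^{(l-1)b/a}=\varepsilon^{\nu-1}$. □

## 4 A concrete algorithm

The bound (3.11) contains the unknown distance to the solution. Since the convergence is linear, the iteration counter can take its place.

**Algorithm SCP$(l)$**

Set $k_0=0$ and

$$k_{i+1}=\lfloor\nu k_i\rfloor+1\quad\text{if }l\ge2,\qquad\qquad k_{i+1}=k_i+1+\Bigl\lfloor\sqrt{\frac{k_i}{2(d-2)}}\Bigr\rfloor\quad\text{if }l=1. \tag{4.1}$$

Take a CF step at the iterations $k_0,k_1,\dots$. At every other iteration, take a PCG step with $l$ subiterations and the latest factorization. □

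**Theorem 4.1.** Under the hypotheses of Theorem 3.3, let $x_0$ lie in the horn and be sufficiently close to $0$. Then Algorithm SCP$(l)$ is well defined, and $\rho^{-k}x_k$ converges to a nonzero null vector of $\nabla^2f(0)$. In particular,

$$|x_{k+1}|/|x_k|\to\rho .$$

The same holds if each $k_{i+1}>k_i$ is at most the value in (4.1), and hence for Newton's method. With (4.1), the number of factorizations made before $|x_k|\le\mathrm{tol}$ is

$$\frac{\ln\ln(1/\mathrm{tol})}{\ln\nu}+O(1)\quad\text{if }l\ge2,\qquad\qquad O\bigl(\sqrt{\ln(1/\mathrm{tol})}\bigr)\quad\text{if }l=1.$$

**Proof.** Enlarge $\Xi$ to a compact neighborhood in the unit sphere on which $\nabla^2P$ is still positive definite. We apply Theorem 3.3 to the larger horn.

Put $\varepsilon_i=|u_{k_i}|$, and suppose that (3.12) holds for the first $i$ cycles. Then $\varepsilon_0,\dots,\varepsilon_i$ decrease at least geometrically. The relative changes of $\rho^{-k}u_k$ over these cycles therefore sum to $O(\varepsilon_0^{1/2})$. Hence $x_{k_i}$ lies in the larger horn, and

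$$\ln\frac1{\varepsilon_i}\ge\frac{ak_i}{d-2}+\ln\frac1{\varepsilon_0}-1 .$$

For small $\varepsilon_0$, this shows that $p=k_{i+1}-k_i-1$ satisfies (3.11). So (3.12) holds for every cycle.

The relative changes are summable, so $\rho^{-k}u_k$ has a nonzero limit. Also $\rho^{-k}v_k\to0$. The accuracy is thus reached at $k=\ln(1/\mathrm{tol})/\ln(1/\rho)+O(1)$. Finally, $k_i$ is of order $\nu^i$ for $l\ge2$ and of order $i^2$ for $l=1$. □

Since shorter cycles are allowed, an upper bound for $d$ is enough to set the schedule.

## 5 Sharpness of the lifetime

Let $u\in R$ and $v\in R^m$, where $m\ge2$. Let $E$ be the diagonal matrix whose entries are $m$ equally spaced points from $1$ to $2$. Consider

$$f(u,v)=\frac{u^d}{d(d-1)}+\frac12v^TW(u)v,\qquad W(u)=I+uE+5u^2I. \tag{5.1}$$

The Schur complement of $W$ in the Hessian is $u^{d-2}+5|v|^2-v^TW'W^{-1}W'v$. It is nonnegative for small $u$, because $|E|=2$. So Assumptions 1 and 2 hold.

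We run one cycle, with exact products and no limit on $p$, from

$$u_0=\varepsilon,\qquad v_0=\varepsilon^{d/2}w_0,\qquad w_0\in[1,2]^m. \tag{5.2}$$

These points lie in a horn and make up a positive fraction of every small sublevel set. In this section, the symbols $O$ and $o$ refer to $\varepsilon\to0$. They may depend on $d$, $l$ and $m$, and they are uniform in $w_0$.

In the notation of Section 3 we have $\sigma=u$ and $\delta=0$. Put

$$j=l-1,\qquad F=Ew_0,\qquad \rho_k=\frac{u_{k+1}}{u_k},\qquad G_k=\frac{\varepsilon^j}{t_k},\qquad \psi_k=\frac{\varepsilon\sqrt{t_k}}{(d-1)(1-t_k)} .$$

We omit the index $k$ when only one step is involved. With

$$C=\hat H^{1/2}\hat B^{-1}\hat H^{1/2},\qquad r=\hat H^{-1/2}\hat g,$$

the polynomial $\varphi$ minimizes $|\varphi(C)r|$.

**Lemma 5.1.** Let $w_k$ be bounded and $0<t_k\le1/2$. There is an orthogonal matrix $U$ such that $U^TCU=\mathrm{diag}(\lambda_0,X)$ and $U^Tr=(\alpha,z_k)$, where

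$$\lambda_0=t(1+O(\varepsilon)),\qquad X=I-\varepsilon E+O(\varepsilon^2+u),\qquad \alpha=\frac1{d-1}+O(\varepsilon),$$

$$z_k=w_k-\psi_kF+O(\varepsilon)(\psi_k+|w_k|). \tag{5.3}$$

Put $\tau_k=1-\varphi(\lambda_0)\in[0,1]$ and $z_k^+=\varphi(X)z_k$. Then

$$\rho_k=1-\frac{\tau_k}{d-1}+O(\varepsilon), \tag{5.4}$$

and, if also $t_{k+1}\le1/2$,

$$z_{k+1}=\rho_k^{-d/2}\bigl(z_k^++(1-\tau_k)\psi_kF\bigr)-\psi_{k+1}F+O(\varepsilon)\bigl(\psi_k+|z_k|+|z_k^+|\bigr). \tag{5.5}$$

**Proof.** Direct calculation gives

$$\hat H=\begin{pmatrix}1+5u^2|w|^2&u(W'w)^T\\ uW'w&W\end{pmatrix},\qquad \hat g=\Bigl(\frac1{d-1}+\frac u2w^TW'w,\ Ww\Bigr). \tag{5.6}$$

Thus $\hat H^{\pm1/2}=I+O(u)$, with off-diagonal blocks $O(u|w|)$, and

$$r=\Bigl(\frac1{d-1}+O(u),\ w+O(u|w|)\Bigr).$$

Using (5.6) at $x_0$ in (3.3), we find

$$C_{vu}=-\varepsilon\sqrt t\,(F+O(\varepsilon))+O(u|w|),\qquad C_{vv}=I-\varepsilon E+O(\varepsilon^2+u).$$

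The smallest eigenvalue $\lambda_0$ is given by (3.9). Its eigenvector is $(1,\zeta)$, where

$$\zeta=(\lambda_0I-C_{vv})^{-1}C_{vu}=(d-1)\psi F+O(\varepsilon)(\psi+|w|)=O(\varepsilon).$$

Let $U$ be the plane rotation that takes the first coordinate vector to this direction, so that

$$U=\begin{pmatrix}1&-\zeta^T\\ \zeta&I\end{pmatrix}+O(|\zeta|^2).$$

Multiplying out gives the formulas for $X$, $\alpha$ and $z_k$. All zeros of $\varphi$ are at least $\lambda_0$, so $\tau\in[0,1]$. Also $|z^+|\le|r|=O(1)$.

The scaled step is $\hat s=-\hat H^{-1/2}U(\alpha\tau,\ z-z^+)$. Its first component gives (5.4). Its second gives

$$w+\hat s_v=z^++(1-\tau)\psi F+O(\varepsilon)(\psi+|z|+|z^+|).$$

Since $w_{k+1}=\rho_k^{-d/2}(w+\hat s_v)$, formula (5.3) at $k+1$ yields (5.5). □

The second block of $\hat H_0y=\hat g$ gives $w_0-y_v=\varepsilon F/(d-1)+O(\varepsilon^2)$. So after the CF step,

$$z_1=\frac{\varepsilon}{d-1}\Bigl(\rho^{-d/2}-\frac{\sqrt{t_1}}{1-t_1}\Bigr)F+O(\varepsilon^2). \tag{5.7}$$

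By (3.1), the factor in parentheses exceeds $0.4$.

Only one eigenvalue of $C$ is small. By the location of the Ritz values, we can write

$$\varphi(\lambda)=(1-\lambda/\theta)\,\Omega(\lambda),\qquad \theta\ge\lambda_0,$$

where $\Omega(0)=1$ and the $j$ zeros of $\Omega$ lie between the extreme eigenvalues of $X$. If PCG terminates early, we add such zeros arbitrarily. It follows that

$$|z^+|=O(G)|z|. \tag{5.8}$$

By minimality, $\varphi(C)r$ is orthogonal to $C\chi(C)r$ for every polynomial $\chi$ of degree at most $j$. Taking $\chi=\Omega$ and solving for $\theta$ gives

$$\frac{\lambda_0}{\theta}=\frac{1+\lambda_0N^2(1+O(\varepsilon))}{1+N^2},\qquad N=N_k:=\frac{|X\Omega(X)z|}{\lambda_0\Omega(\lambda_0)\alpha}. \tag{5.9}$$

**Theorem 5.2.** Let $l=1$. For (5.1) and (5.2) with small $\varepsilon$, some step $k\le2\sqrt{b/a}$ satisfies $|x_{k+1}|/|x_k|=1-o(1)$.

**Proof.** Here $\Omega=1$, $\tau=\lambda_0/\theta$, and $N$ is of the same order as $|z|/t$. As long as $N_k\le1/b$, formula (5.9) gives $\tau_k=1-O(b^{-2})$, and (5.5) becomes

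$$z_{k+1}=-\rho^{-d/2}(t_k^{-1}-1)\bigl(z_k+o(|z_k|)\bigr)-\psi_{k+1}(F+o(1)).$$

For $k=1$ the two terms point in the same direction, by (5.7). So $|z_2|\ge\psi_2|F|$. For $k\ge2$ we have $1/t_k\ge5$, and induction gives $|z_k|\ge\psi_k|F|$ and

$$|z_{k+1}|\ge\bigl(1.6(t_k^{-1}-1)-1\bigr)|z_k|\ge|z_k|/t_k .$$

Hence $|z_k|\ge c\,\varepsilon\exp(ak(k-1)/2)$ with $c>0$. The first index $K$ with $N_K>1/b$ therefore satisfies $K\le\sqrt{2b/a}+O(1)$. Theorem 3.3 and (5.3) show that $K>\sqrt{b/(2a)}$, so $t_K$ is smaller than any fixed power of $1/b$. The vectors $w_K$ and $w_{K+1}$ are bounded, because $|z^+|\le|r|$.

If $N_K\ge b$, then $\tau_K=o(1)$ by (5.9). Otherwise $\theta=o(1)$, and $|z_K^+|$ is of the order of $N_K/(1+N_K^2)\ge1/(2b)$. Then $N_{K+1}\ge b$, so $\tau_{K+1}=o(1)$. In either case (5.4) finishes the proof. □

From now on $l\ge2$. For $z\in R^m$, let $Z(z)$ be the shortest vector of the form $\pi(E)z$ with $\pi$ monic of degree $j$. Put $\Phi(z)=|Z(z)|/|z|$.

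Moving the zeros of $\pi$ to their nearest points in $[1,2]$ does not increase $|\pi|$ on that interval. So a minimizing $\pi$ can be chosen with its zeros in $[1,2]$, and then $|\pi(E)|\le1$. Consequently $|Z(z)|$ is Lipschitz continuous with constant $1$, and

$$\Phi(z')\ge\Phi(z)-2|z'-z|/|z|. \tag{5.10}$$

The vector $Z(z)$ is orthogonal to $z,Ez,\dots,E^{j-1}z$. Hence $\langle\pi(E)Z(z),z\rangle=|Z(z)|^2$ for every monic $\pi$ of degree $j$. The Cauchy–Schwarz inequality gives the monotonicity property of refs. [14, 15]:

$$\Phi(Z(z))\ge\Phi(z)\qquad\text{if }Z(z)\ne0. \tag{5.11}$$

**Lemma 5.3.** Put $\eta=\varepsilon^{1/(4d)}$. If $w$ is bounded and

$$\varepsilon^{1/10}\le G\le\varepsilon^{-1/10}, \tag{5.12}$$

then

$$z^+=-\frac{G}{1+N^2}\bigl(Z(z)+O(\eta)|z|\bigr),$$

$$N=(d-1)G\bigl(|Z(z)|+O(\eta)|z|\bigr),\qquad \tau=\frac1{1+N^2}+O(\eta).$$

**Proof.** By (5.12), both $t$ and $tG^2$ are at most $\varepsilon^{9/10}$. Also $u/\varepsilon=t^{1/(d-2)}\le\eta^2$. So $\tilde E=(I-X)/\varepsilon$ equals $E+O(\eta^2)$.

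We have $\Omega(X)=(1+O(\varepsilon))\varepsilon^j\pi(\tilde E)$, where $\pi$ is monic of degree $j$ with bounded zeros. Thus $N=O(G)$, and (5.9) gives

$$\theta=O(\eta^2),\qquad \frac{\lambda_0}{\theta}=\frac{1+O(\eta^2)}{1+N^2}.$$

Since $\Omega(\lambda_0)=1+O(t)$, the three formulas hold with $\pi(E)z$ in place of $Z(z)$.

Now use the orthogonality relation with $\chi(\lambda)=(\lambda-\lambda_0)((1-\lambda)/\varepsilon)^i$, where $i<j$. It reads

$$\bigl\langle(X-\theta I)\pi(\tilde E)z,\ X(X-\lambda_0I)\tilde E^iz\bigr\rangle=0 .$$

So $\langle\pi(E)z,E^iz\rangle=O(\eta^2)|z|^2$. The vector $\pi(E)z-Z(z)$ is a combination of these $E^iz$ with bounded coefficients, and it is orthogonal to $Z(z)$. Its squared norm is therefore $O(\eta^2)|z|^2$. □

**Theorem 5.4.** Let $l\ge2$. There is $m_0=m_0(l)$ such that the following holds for $m\ge m_0$ and every even $d\ge4$. For (5.1) and (5.2) with small $\varepsilon$,

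$$|x_k|\ge\varepsilon^{\nu}\exp(-c_1\sqrt b)\,k^{-2},\qquad 1\le k\le\varepsilon^{-1/(20d)}, \tag{5.13}$$

where $c_1$ is a constant. Hence, for each $\nu'>\nu$, there is $c>0$ such that reaching $|x_k|\le\varepsilon^{\nu'}$ takes at least $\varepsilon^{-c}$ steps.

**Proof.** For a positive integer $g$, put

$$L=(8gj)^{-2},\qquad \kappa=\frac{\sqrt L}{128}\Bigl(\frac L{4j}\Bigr)^j .$$

Since $\kappa$ decreases only like a power of $g$, we can fix $g$ so that $\kappa^32^g\ge400$. Let $m_0=8(j+1)/L$.

We consider only the indices in (5.13), so any sum of terms $O(\eta)$ is $o(1)$. We argue while $G_k\le\varepsilon^{-1/10}$, and check at the end that this bound is never reached.

*(i) The vector $z_k$ has weight on many eigenvalues when $G_k$ becomes large.* Put $\bar G_k=\rho^{1-d}G_k$, and let $K$ be the first index with $\bar G_K\ge2^g$. We claim that

$$\Phi(z_K)\ge2\kappa,\qquad \kappa\psi_K|F|\le|z_K|=O(\psi_K),\qquad G_K\ge100/\kappa^3. \tag{5.14}$$

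The last inequality follows from (3.1) and the choice of $g$.

While $G_k<\varepsilon^{1/10}$, Theorem 3.3 applies. Then (5.5), (5.7) and (5.8) show that $\hat z_k=-z_k/\psi_k$ is bounded. From there up to $K$, as long as $\hat z_k$ is bounded, Lemma 5.3 gives $N_k=O(\varepsilon)$ and $\rho_k=\rho+O(\eta)$. Thus $\bar G_{k+1}\ge2\bar G_k$, and (5.5) becomes

$$\hat z_{k+1}=-\bar G_k\,\pi_k(E)\hat z_k+F+O(\eta), \tag{5.15}$$

where $\pi_k$ is monic of degree $j$ with zeros in $[1,2]$. Since $\bar G_{K-i}\le2^{g-i+1}$ and $|\pi_k(E)|\le1$, this recursion does keep $\hat z_k$ bounded.

Let $J=4g+1$. Before index $K-J$ we have $\bar G_k\le1/2$, and the number of such steps governed by (5.15) tends to infinity. So $|\hat z_{K-J}|\le3|F|$. Moreover,

$$\prod_{i=1}^J\bar G_{K-i}\le2^{gJ-J(J-1)/2}\le2^{-g}.$$

Applying (5.15) $J$ times, we obtain

$$|\hat z_K-\Psi(E)F|\le4\cdot2^{-g}|F|\le\kappa|F|,\qquad \Psi=1+\sum_{i=1}^{J-1}\prod_{i'=1}^{i}\bigl(-\bar G_{K-i'}\pi_{K-i'}\bigr).$$

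The polynomial $\Psi$ has degree at most $4gj$ and equals $1$ at a zero of $\pi_{K-1}$. So $\|\Psi\|:=\max_{[1,2]}|\Psi|\ge1$. Markov's inequality gives $|\Psi'|\le2(4gj)^2\|\Psi\|$ on $[1,2]$. Hence $|\Psi|\ge\|\Psi\|/2$ on a subinterval of length $L$.

Let $\pi$ be any monic polynomial of degree $j$ with real zeros. Delete from this subinterval the points within $L/(4j)$ of a zero of $\pi$. At most $j+1$ intervals remain, of total length at least $L/2$. They contain at least $(m-1)L/2-(j+1)\ge mL/4$ eigenvalues of $E$. The entries of $F$ lie in $[1,4]$, so

$$|Z(\Psi(E)F)|\ge\frac{\|\Psi\|}2\Bigl(\frac L{4j}\Bigr)^j\frac{\sqrt{mL}}2\ge8\kappa\|\Psi\|\,|F|.$$

Therefore $|Z(\hat z_K)|\ge7\kappa\|\Psi\||F|$, while $|\hat z_K|\le2\|\Psi\||F|$. This proves (5.14). Since $G_K$ is also bounded, $u_K$ is of exact order $\varepsilon^\nu$.

*(ii) This property persists.* For $k\ge K$ put $\beta_k=3\psi_k|F|/|z_k^+|$. We show by induction that

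$$\Phi(z_k)\ge\kappa,\qquad |w_k|\le1,\qquad \beta_k\le0.09\,\kappa\,2^{K-k}+O(\eta). \tag{5.16}$$

By (5.4), $G_k\ge G_K/2$ throughout. When the first two bounds hold, Lemma 5.3 gives $N_k=O(G_k)$ and

$$(d-1)|z_k^+|=(1+O(\eta))\frac{N_k}{1+N_k^2}. \tag{5.17}$$

There are two cases. If $N_k\le1$, then $|z_k^+|\ge\kappa G_k|z_k|/3$. If $N_k>1$, then $|z_k^+|$ is at least a constant times $\varepsilon^{1/10}$, and so $\beta_k=O(\eta)$. At $k=K$ the first case holds, and (5.14) gives (5.16).

Assume (5.16) up to $k$. Since $|z_k|=O(G_k)|z_k^+|$, formulas (5.5) and (3.1) give

$$\bigl|z_{k+1}-\rho_k^{-d/2}z_k^+\bigr|\le(\beta_k+O(\eta))\,|z_k^+|. \tag{5.18}$$

With (5.17), this yields $|w_{k+1}|\le1$ and $|z_{k+1}|\ge|z_k^+|/2$. With Lemma 5.3, (5.10) and (5.11), it yields

$$\Phi(z_{k+1})\ge\Phi(z_k)-2\beta_k-O(\eta). \tag{5.19}$$

The total loss since index $K$ is at most $0.36\kappa+o(1)$, so $\Phi(z_{k+1})\ge\kappa$. The two cases at $k+1$ now give

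$$\beta_{k+1}\le\frac{7\beta_k}{\kappa G_{k+1}}+O(\eta)\le\frac{\beta_k}2+O(\eta).$$

This completes the induction.

*(iii) A scalar recursion.* Lemma 5.3 and (5.17)–(5.19) imply

$$N_{k+1}=A_k\,\rho_k^{-d/2}\frac{N_k}{1+N_k^2}, \tag{5.20}$$

where $A_k$ equals $G_{k+1}\Phi(z_{k+1})$ up to a relative error $\beta_k+O(\eta)$. In particular,

$$\frac\kappa2G_{k+1}\le A_k\le2G_{k+1},\qquad \frac{A_{k+1}}{A_k}\ge\rho_{k+1}^{-(d-2)}\bigl(1-O(\beta_k+\eta)\bigr).$$

Put $\bar\tau_k=1/(1+N_k^2)$, so that $\rho_k=1-\bar\tau_k/(d-1)+O(\eta)$. Then (5.20) reads $N_kN_{k+1}=A_k\rho_k^{-d/2}(1-\bar\tau_k)$. Dividing two consecutive relations gives

$$\frac{N_{k+2}}{N_k}\ge\frac{\rho_k^{d/2}}{1-\bar\tau_k}\cdot\frac{1-\bar\tau_{k+1}}{\rho_{k+1}^{3d/2-2}}\cdot\bigl(1-O(\beta_k+\eta)\bigr).$$

We apply Bernoulli's inequality, using $d\ge4$ and absorbing relative errors $O(\eta)$ in the last factor. The first factor is at least

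$$\frac{1-2\bar\tau_k/3}{1-\bar\tau_k}\ge1+\frac{\bar\tau_k}3 .$$

The second is at least $(1-\bar\tau_{k+1})(1+4\bar\tau_{k+1}/3)$, which is at least $1$ when $\bar\tau_{k+1}\le1/4$. Therefore

$$N_{k+2}\ge N_k\Bigl(1+\frac{\bar\tau_k}3\Bigr)\bigl(1-O(\beta_k+\eta)\bigr)\qquad\text{if }N_{k+1}\ge2. \tag{5.21}$$

*(iv) The iteration stalls.* By (5.14), $N_K$ lies between constant multiples of $\varepsilon^{1+j/2}$ and $\varepsilon$. While $N_k\le1$, we have $\bar\tau_k\ge1/2$, so $G_k$ grows geometrically. By (5.20), $N_{k+1}/N_k$ then lies between $\kappa G_{k+1}/5$ and $5G_{k+1}$. Hence the first index $K_1>K$ with $N_{K_1}>1$ satisfies

$$K_1-K=O(\sqrt b),\qquad K_1-K\to\infty .$$

It follows that $G_k\to\infty$ uniformly for $k\ge K_1$, and that $\sum_{k\ge K_1}(\beta_k+\eta)=o(1)$.

Since $N_{K_1}=O(G_{K_1})$, formula (5.20) shows that both $N_{K_1}$ and $N_{K_1+1}$ are at least a positive constant $c$. Suppose that $c\le N_k<3$ for some $k\ge K_1$. Then $N_{k+1}\ge3$ by (5.20), and $N_{k+2}\ge1.03N_k$ by (5.21). Repeating this a bounded number of times, we reach an index $K_2=K_1+O(1)$ with $N_{K_2}\ge3$ and $N_{K_2+1}\ge3$.

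For $k\ge K_2$, let $S_k$ be the sum of $\bar\tau_i$ over those $i$ with $K_2\le i<k$ that have the parity of $k$. Induction with (5.21) gives $N_k\ge2\exp(S_k/4)$. Thus $\bar\tau_k\le\exp(-S_k/2)$, and

$$\exp(S_{k+2}/2)\le\exp(S_k/2)(1+\bar\tau_k)\le\exp(S_k/2)+1 .$$

Adding the two parities, we get $\sum_{K_2\le i<k}\bar\tau_i\le4\ln k$. Since $-\ln\rho_i\le\bar\tau_i/2+O(\eta)$,

$$u_k\ge\tfrac12u_{K_2}k^{-2},\qquad k\ge K_2 .$$

For $k\le K_2$ we have $u_k\ge\varepsilon^\nu\exp(-O(\sqrt b))$, by (5.4) and $K_2-K=O(\sqrt b)$. These two estimates give (5.13). They also give

$$G_k=(\varepsilon^\nu/u_k)^{d-2}\le\varepsilon^{-(d-2)/(10d)-o(1)}=o(\varepsilon^{-1/10}).$$

As $G_k$ changes by a bounded factor in each step, the upper limit in (5.12) is never reached. □

## 6 Comparison of efficiencies

Both methods converge linearly, so a measure based on the logarithm of the convergence order vanishes for both. We use the number of digits gained per unit cost instead:

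$$\Gamma=\lim_{k\to\infty}\frac{\ln(1/|x_k-x^*|)}{\text{cost of the first }k\text{ steps}} .$$

The costs are those of ref. [1]. A gradient costs $Q_g$ and a Hessian costs $Q_H$. A solve by Cholesky factorization and the linear algebra of one subiteration cost, respectively,

$$Q_{CF}=\frac16n^3+\frac32n^2-\frac23n,\qquad Q_I=n^2+8n+3 .$$

**Theorem 6.1.** Under the hypotheses of Theorem 4.1, let Algorithm SCP$(l)$ use difference quotients, and charge every PCG step for all $l$ subiterations. Then

$$\frac{\Gamma^{\rm SCP}}{\Gamma^{\rm Newton}}=\frac{Q_H+Q_g+Q_{CF}}{(l+1)Q_g+lQ_I}.$$

If $Q_H=\mu nQ_g$ with $\mu\in(0,1]$, and $n\ge7$, this ratio is at least

$$n\,\min\Bigl\{\frac{\mu}{l+1},\ \frac1{6l}\Bigr\}.$$

**Proof.** By Theorem 4.1, $\ln(1/|x_k|)=k\ln(1/\rho)+O(1)$ for both methods. A Newton step costs $Q_H+Q_g+Q_{CF}$. Among the first $k$ steps of Algorithm SCP$(l)$, all but $o(k)$ are PCG steps, and each of these costs $Q_g+l(Q_g+Q_I)$. This gives the formula. The bound follows from $Q_{CF}\ge nQ_I/6$, which holds for $n\ge7$. □

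**Remark.** The chord method does not achieve this. For $f=u^d+|v|^2$, its iterates $s_k=u_k/u_0$ satisfy

$$s_{k+1}=s_k-\frac{s_k^{d-1}}{d-1}.$$

So $s_k^{2-d}$ increases by a bounded amount in each step, and a cycle with $p$ chord steps gains only $O(\ln(p+2))$ digits; compare ref. [6]. In the cost model of Theorem 6.1, a chord step costs at least a fraction $c/n$ of a Newton step. The efficiency ratio is therefore at most a constant times

$$\max_{p\ge0}\frac{\ln(p+2)}{1+cp/n}=O(\ln n).$$

## 7 Conclusion

We have determined the worst-case lifetime of a Cholesky preconditioner at a singular minimizer satisfying Assumptions 1 and 2, for cycles started in a horn near the solution. With $l\ge2$ subiterations per step, the factorization lasts until the progress index reaches $1+(l-1)/(d-2)$, whatever the dimension of the null space (Theorems 3.3 and 5.4). With one subiteration, the number of steps it lasts is of the order of the square root of the number of correct digits (Theorems 3.3 and 5.2). In both cases the factorizations become a vanishing part of the work, and the efficiency ratio over Newton's method grows linearly with $n$ in the cost model of Theorem 6.1.

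The sharpness results concern one cycle of the Newton-PCG model with exact products. They are not lower bounds for other methods, such as those that extrapolate along the null space. Rounding errors, and functions with different growth orders in different null directions, are not covered.
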